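# Counting independent sets can get easier as the activity grows

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider independent sets weighted by an activity $\lambda$ (the hard-core model). Weitz proved strong spatial mixing, and gave a deterministic approximation scheme, for all graphs of maximum degree $\Delta$ below the uniqueness threshold of the $\Delta$-regular tree. A key step is that lowering activities on the regular tree cannot strengthen the influence of the boundary. We show that this principle fails on other trees, even if correlations are assumed to decay on every subtree. Specifically, there is a constant $\rho>1$, close to 1, such that for every sufficiently large $\lambda$ some tree of maximum degree 3 has multiple Gibbs measures at activity $\lambda$ but exhibits *strong* spatial mixing with exponential decay at activity $\rho\lambda$.

The complexity of approximate counting is not monotone either. For every sufficiently large rational $\lambda$ we construct a class of graphs of maximum degree 3, closed under induced subgraphs, that has no FPRAS at $\lambda$ unless NP = RP. At $\rho\lambda$ the same class has a deterministic FPTAS, and the Glauber dynamics mixes in $O(n\log n)$ steps. Hard and easy activities can alternate any prescribed finite number of times. With a large constant in place of the degree bound 3, there is also such a class that is hard at $\lambda=1$ and has an FPTAS at a slightly larger activity.

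## 1 Introduction

In the hard-core model, an independent set $I$ of a graph receives weight $\lambda^{|I|}$, and the basic computational task is to approximate the total weight. For the class of all graphs of maximum degree $\Delta$ this task has a single threshold, $\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. Below it, Weitz [12] established strong spatial mixing and a fully polynomial time approximation scheme (FPTAS). Above it, there is not even a randomized scheme (FPRAS) unless NP = RP [9, 10].

To improve on Weitz's theorem one must therefore restrict the graphs. This has been done for the square lattice [7, 11] and for graphs of bounded connective constant [8]. These results hold for all activities below some bound, and they apply to *hereditary* classes, that is, classes closed under deleting vertices. Heredity is the natural assumption, since conditioning and the reduction from counting to marginals both work by deleting vertices. Vera, Vigoda and Yang [11] define the strong spatial mixing threshold of a graph as the infimum of the activities at which the property fails. We ask whether the property can return after it has failed, and whether a hereditary class can become easy after it has become hard.

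There is reason to expect that it cannot. Raising $\lambda$ moves the problem toward finding a maximum independent set. Moreover, Weitz showed that on the regular tree, no decrease of the activities from a common value can increase the sensitivity of the root to the boundary [12, Theorem 4.1].

The closest known evidence in the other direction is due to Brightwell, Häggström and Winkler [2], who showed that *uniqueness* of the Gibbs measure is not monotone. If $n$ leaves are attached to each vertex of a regular tree, the tree vertices have effective activity $\lambda/(1+\lambda)^n$, which can rise above the critical value and then fall below it. However, this effect disappears when the leaves are deleted or fixed to be unoccupied. In that example, once uniqueness fails at some activity, strong spatial mixing fails at every larger one. Li, Lu and Yin [6] found two-spin systems with soft constraints for which strong spatial mixing is not monotone in the *degree*. We know of no earlier example in which strong spatial mixing for the hard-core model, or approximability on a hereditary class, is not monotone in the activity.

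In this paper we give such examples. The first is a tree of maximum degree 3, together with a hereditary class of graphs that look locally like it. The degree is the smallest possible, and the activity is large. The second has large degree and is hard at $\lambda=1$, where the problem is simply to count independent sets. In both examples the hard and easy activities differ by a factor very close to 1.

The difficulty is that whatever weakens correlations at the larger activity must survive every deletion of vertices. Our graphs consist of *junctions*, each acting as a single spin, joined by long paths that we call *links*. A junction receives signals along $d$ links, and each link transmits a fraction of about $1/d$. At the smaller activity the junctions are unbiased and the system is barely supercritical.

Now multiply the activity by $1+\Theta(d^{-3/2})$. The links become stronger, but only by a factor $1+o(1/d)$. Meanwhile each junction acquires a bias of order $d^{-1/2}$, which costs a factor $1-\Omega(1/d)$. Deleting vertices can remove the bias, but only by disabling one of the $d$ links, and this also costs a factor $1-\Omega(1/d)$. Hence every induced subgraph is subcritical.

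Several ingredients are standard. We use Weitz's tree of self-avoiding walks, and we bound derivatives of the tree recursion as in [6, 7, 8]. It is well known that a path acts as an Ising edge and a clique as a heavy vertex. That external fields weaken Ising correlations on trees goes back at least to [1]. The scale $\lambda^{1/3}$ of ratios on trees of degree 3 also appears in the work of Jerrum and Patel [5]. Our hardness proofs rest on the theorem of Sly and Sun [10]. The new element is a junction whose bias cannot be corrected cheaply.

## 2 Preliminaries and statement of results

For a finite graph $G$ let $Z_G^\lambda=\sum_I\lambda^{|I|}$, where $I$ ranges over independent sets. The hard-core distribution gives $I$ probability $\lambda^{|I|}/Z_G^\lambda$, and the vertices of $I$ are called occupied. We write $p_v^\sigma$ for the probability that $v$ is occupied, given a feasible configuration $\sigma$ on a set of vertices.

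**Definition 2.1** A class of finite graphs exhibits *strong spatial mixing with exponential decay* at activity $\lambda$ if there are $C,\alpha>0$ such that
$$|p_v^\sigma-p_v^\tau|\le Ce^{-\alpha\,\mathrm{dist}(v,S)}$$
for every graph in the class, every vertex $v$, and all feasible configurations $\sigma,\tau$ on a common set. Here $S$ is the set on which $\sigma$ and $\tau$ differ. An infinite graph has this property if the class of its finite induced subgraphs does.

For an infinite graph, such a bound with any rate tending to zero implies that the Gibbs measure is unique. Our two main results are the following.

**Theorem 2.2** *For every integer $k\ge1$ there are a rational $\rho>1$ and a number $\mu_0$ with the following property. For every $\mu\ge\mu_0$ there are an infinite tree $T_\mu$ and a hereditary class $\mathcal C_\mu$ of finite graphs, all of maximum degree at most 3, such that $\mathcal C_\mu$ contains the finite induced subgraphs of $T_\mu$ and:*

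1. *$T_\mu$ has more than one Gibbs measure at activity $\mu$;*
2. *$\mathcal C_\mu$, and hence $T_\mu$, exhibits strong spatial mixing with exponential decay at every $\lambda\in(0,\mu/\rho]\cup[\rho\mu,\rho^{2k}\mu]$.*

**Theorem 2.3** *There are an infinite graph $U$, a hereditary class $\mathcal U$ of bounded degree containing its finite induced subgraphs, and numbers $1<\lambda'<\lambda''$, such that:*

1. *$U$ has more than one Gibbs measure at activity 1;*
2. *$\mathcal U$ exhibits strong spatial mixing with exponential decay at every $\lambda\in[\lambda',\lambda'']$.*

**Remark:** Strong spatial mixing at $\lambda$ amounts to decay of correlations for all assignments of vertex activities from $\{0,\lambda\}$. On the regular tree, Weitz's monotonicity theorem extends this decay to all assignments from $[0,\lambda]$. By Theorem 2.2, on other trees the extension can fail even for a constant assignment.

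Both theorems have algorithmic counterparts.

**Theorem 2.4** *The constants and classes in Theorems 2.2 and 2.3 can be chosen so that the following also hold.*

1. *Unless NP = RP, there is no FPRAS for $Z_G^\mu$ on $\mathcal C_\mu$, or for $Z_G^1$ on $\mathcal U$. Under the same assumption, each class has a constant $c>0$ such that no randomized polynomial-time algorithm approximates within a factor $e^{cn}$ on its $n$-vertex graphs.*
2. *Each class has a deterministic FPTAS at every rational activity listed in part 2 of its theorem.*
3. *At every activity listed in part 2 of Theorem 2.2, the Glauber dynamics on $\mathcal C_\mu$ has mixing time $O(n\log n)$.*

Taking the union of the classes $\mathcal C_{\rho^{2i}\mu}$ for $0\le i<k$ gives the following.

**Corollary 2.5** *For every $k$ there is a rational $\rho>1$ such that, for every sufficiently large rational $\mu$, some hereditary class of maximum degree 3 behaves as follows at the activities $\rho^i\mu$, $0\le i<2k$. For even $i$, strong spatial mixing fails, and there is no FPRAS unless NP = RP. For odd $i$, strong spatial mixing holds with exponential decay, and there is an FPTAS.*

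We now recall two tools, allowing each vertex $v$ its own activity $\lambda_v$. The *ratio* of a vertex is its probability of being occupied divided by its probability of being unoccupied. In a rooted tree, let $R_v$ be the ratio of $v$ in the subtree rooted at $v$. Then
$$R_v=\lambda_v\prod_{w\text{ child of }v}\frac1{1+R_w}.\tag{1}$$

**Proposition 2.6** (Weitz [12, Theorem 3.1]) *Let $G$ be a finite graph with ordered vertices, and let $v$ be a vertex. The tree of non-backtracking walks from $v$, with inherited activities, has a finite rooted subtree $T_{\rm saw}(G,v)$ whose root has the same ratio as $v$ has in $G$. Its first $\ell$ levels are determined by the ball of radius $\ell+1$ around $v$, and are found by enumerating walks of length at most $\ell+1$.*

Here we have removed the fixed leaves of Weitz's tree, together with the subtree rooted at the parent of each occupied leaf. His proof applies unchanged to vertex-dependent activities.

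## 3 Links and junctions: a criterion for decay

Fix an integer $d\ge4$ and an even integer $L\ge2$, and put $D=d+1$. A *junction* is a finite tree together with a list of $D$ of its vertices, called *ports*. The list may contain repetitions.

Given a junction and a $D$-regular graph $B$, we form a *network over $B$* as follows. Place a copy of the junction at each vertex of $B$. For each edge of $B$, add a path on $L$ new vertices, called a *link*, and join its two ends to ports of the two corresponding junctions. Each entry of each list of ports is used once. Link vertices have activity $\lambda$. The activities of junction vertices will be specified later, and all activities are bounded by a constant $A$.

A *network tree* is a finite subtree of a network over the infinite $D$-regular tree, with an arbitrary root. Since junctions are trees, the universal cover of a connected network is a network over the regular tree. Therefore $T_{\rm saw}(G,v)$ is a network tree whenever $G$ is a finite induced subgraph of a network.

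We first compute the effect of a link. Let $P_n$ be the partition function of the $n$-vertex path, so that $P_0=1$, $P_1=1+\lambda$ and $P_n=P_{n-1}+\lambda P_{n-2}$. With $\xi=(1+\sqrt{1+4\lambda})/2$ and $\zeta=1-1/\xi$,
$$P_n=\frac{\xi^{n+2}\,\bigl(1-(-\zeta)^{n+2}\bigr)}{2\xi-1}.\tag{2}$$
Define
$$r=\sqrt{\frac{P_{L-2}}{P_L}},\qquad \beta=\frac{\sqrt{P_LP_{L-2}}}{P_{L-1}},\qquad t=\frac{1-\beta}{1+\beta},\qquad g(y)=\operatorname{artanh}(t\tanh y).$$
The recurrence gives $P_{n-1}^2-P_nP_{n-2}=(-\lambda)^n$, so
$$1-\beta^2=\lambda^L/P_{L-1}^2.\tag{3}$$
In particular $0<t<1$. Since $P_{L-1}$ has degree $L/2$ and positive coefficients, (3) also shows that $t$ increases with $\lambda$.

Suppose that in a rooted tree a link lies above a port of ratio $R$, and write $rR=e^{2y}$. If $R'$ is the ratio of the top vertex of the link, then
$$\frac1{1+R'}=\frac{P_{L-1}+RP_{L-2}}{P_L+RP_{L-1}}=r\,\frac{1+\beta e^{2y}}{\beta+e^{2y}}=r\,e^{-2g(y)}.\tag{4}$$
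Put $q_v=R_v/(1+R_v)$, which is the derivative of $\log(1+R_v)$ with respect to $\log R_v$. By (1), (4) and the chain rule, the product of $q_v$ over the link and the port below it equals
$$g'(y)=t\,f(y),\qquad\text{where}\quad f(y)=\frac{1-\tanh^2y}{1-t^2\tanh^2y}\le1.\tag{5}$$

A *piece* of a network tree is a nonempty intersection of the tree with a junction that does not contain the root. The top vertex of a piece $u$ is a port, and we define $y_u$ by $e^{2y_u}=rR$, where $R$ is the ratio of that port. The *children* of $u$ are the pieces attached below it through complete links. There are at most $d$ of them.

For a child $c$ of $u$, let $\kappa_c\le1$ be the product of $q_v$ over the vertices of $u$, other than its top, on the path leading down to $c$. We say that the junctions are *biased* if every possible piece $u$, for all values of the $y_c$ at its children, satisfies
$$\sum_c\kappa_c\le d-\tfrac12\qquad\text{or}\qquad\Bigl|y_u+\sum_c g(y_c)\Bigr|\ge\frac3{\sqrt d}.\tag{6}$$
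The first alternative holds automatically when $u$ has fewer than $d$ children.

Finally, assign arbitrary nonnegative ratios to the vertices at depth $\ell\ge1$ of a network tree, compute the ratios above them by (1), and set
$$\Sigma_\ell=\sum_{w\text{ at depth }\ell}\ \ \prod_{v\text{ strictly between the root and }w}q_v.$$

**Lemma 3.1** *Suppose either that $dt<1$, or that the junctions are biased and $dt\le1+\frac1{5d}$. Then there are $C$ and $\gamma<1$ such that $\Sigma_\ell\le C\gamma^\ell$ for all network trees, all $\ell$ and all assignments.*

**Proof:** Assume the second hypothesis. We first show that (6) implies
$$f(y_u)\sum_c\kappa_cf(y_c)\le d-\tfrac12.\tag{7}$$
This is clear under the first alternative of (6). Since $t\le\frac12$, we have $f(y)\le1-\frac34\tanh^2y$. Hence (7) also holds if $\tanh^2y_u\ge1/d$, or if $\sum_c\tanh^2y_c\ge1$. Suppose that neither of these two inequalities holds. Using $\operatorname{artanh}z\le\frac43z$ on $[0,\frac12]$ and the Cauchy–Schwarz inequality, we get
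$$|y_u|+\sum_c|g(y_c)|\le\frac{4}{3\sqrt d}+\frac43\,t\sqrt d<\frac3{\sqrt d}.$$
This excludes the second alternative of (6), and (7) follows.

Let $M$ be $L$ plus the number of vertices in a junction. A piece, the links hanging from it and the tops of its children all lie within distance $M$ of its top. Call a piece *interior* if its top has depth less than $\ell-M$. Then (1) holds throughout the piece and the links hanging from it, so (7) applies to it.

Say that the pieces with no piece above them, of which there are at most $D$, form generation 1. Their children form generation 2, and so on. The top of a piece of generation $n$ has depth at most $nM$.

Let $\pi(u)$ be the product of $q_v$ along the path from the root (excluded) to the top of $u$ (included). Let $W_n$ be the sum of $\pi(u)$ over the interior pieces of generation $n$. By (5), a child $c$ of an interior piece $u$ has $\pi(c)=\pi(u)\,\kappa_c\,t\,f(y_c)$. Applying (7) to each interior child of $u$ gives
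$$W_{n+2}\le d\,t^2\bigl(d-\tfrac12\bigr)W_n\le\Bigl(1+\frac1{5d}\Bigr)^2\Bigl(1-\frac1{2d}\Bigr)W_n\le e^{-1/(10d)}W_n.$$
Under the first hypothesis we have instead $W_{n+2}\le(dt)^2W_n$, directly from (5). Since $W_1,W_2\le D^2$, in both cases $W_n$ decays exponentially.

Now let $\ell>2M$ and let $w$ have depth $\ell$. Take the lowest interior piece $u$ whose top is an ancestor of $w$. The next piece on the way to $w$ is not interior, so the top of $u$ has depth at least $\ell-2M$. Thus $u$ has generation at least $\ell/M-2$, and it arises in this way from a bounded number of vertices $w$. The term of $w$ in $\Sigma_\ell$ is at most $\pi(u)$. Therefore $\Sigma_\ell=O\bigl(\sum_{n\ge\ell/M-2}W_n\bigr)$. For $\ell\le2M$, the sum $\Sigma_\ell$ is bounded by a constant. ∎

**Lemma 3.2** *Assume the conclusion of Lemma 3.1. If two assignments of ratios from $[0,A]$ at depth $\ell$ of a network tree give root ratios $R$ and $\tilde R$, then*
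$$|\log R-\log\tilde R|\le C\gamma^\ell\log(1+A).\tag{8}$$
*If all activities equal $\lambda$, the class of finite induced subgraphs of networks exhibits strong spatial mixing with exponential decay.*

**Proof:** Regard $\log R$ as a function of the variables $\log(1+R_w)$ for $w$ at depth $\ell$. Its gradient has $\ell_1$ norm $\Sigma_\ell$, so (8) follows from the mean value theorem.

For the second statement, let $\sigma$ and $\tau$ differ only at distance at least $\ell+3$ from $v$. If $v$ is fixed or has a neighbor fixed to be occupied, the two marginals agree. Otherwise, each conditioning amounts to deleting the fixed vertices and the neighbors of the occupied ones. The two resulting graphs have the same ball of radius $\ell+1$ around $v$. Their trees from Proposition 2.6 are therefore network trees with the same first $\ell$ levels, and (8) applies. ∎

We also need a criterion for non-uniqueness. Call a piece *intact* if it is an entire junction and has $d$ children.

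**Lemma 3.3** *Consider a network over the $D$-regular tree. Suppose that every intact piece satisfies $|y_u+\sum_cg(y_c)|\le\varepsilon$ for all $y_c\in[-\infty,\infty]$, and that $d\,g(y_0)>y_0+\varepsilon$ for some $y_0>0$. Then the network has more than one Gibbs measure.*

**Proof:** If all children of an intact piece $u$ have $y_c\ge y_0$, then $y_u\le-y_0$. Likewise, if they all have $y_c\le-y_0$, then $y_u\ge y_0$.

Root the network in a link, and let $u,u'$ be the pieces at its ends. On each side, fix the tops of the pieces of generation $n$ to be all occupied ($y=\infty$) or all unoccupied ($y=-\infty$). In this way we can obtain $y_u\ge y_0$ and $y_{u'}\le-y_0$, or the same with $u$ and $u'$ exchanged. By (4), the ratio of the top of $u$ in the whole network is $\exp(2y_u-2g(y_{u'}))$. This is at least $e^{2y_0}$ in the first case and at most $e^{-2y_0}$ in the second. Subsequential limits as $n\to\infty$ give two distinct Gibbs measures. ∎

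## 4 Non-monotonicity on trees: proof of Theorem 2.2

We choose $d$ in terms of $k$, and afterwards let $\mu$ grow. Take $D=d+1$ of the form $3\cdot2^i$, with $d\ge5$ so large that
$$(1+d^{-2})\exp\bigl(50k\,d^{-3/2}\log d\bigr)<1+\frac1{5d}.\tag{9}$$
Choose a rational $\rho$ such that $\eta=\log\rho$ lies in $[48d^{-3/2},50d^{-3/2}]$. Define $K$ by $de^{-K}=1+d^{-2}$, so that $1\le K\le\log d$. Put
$$L=2\bigl\lfloor K\sqrt\mu/2\bigr\rfloor,\qquad j=\lfloor\mu^{1/6}\rfloor.$$

The *skeleton* is the ball in the 3-regular tree that has $D$ leaves. Its leaves are the ports, and any two of them are at even distance. The junction is obtained by attaching to each port a *tail*, which is a pendant path on $2j$ new vertices. All vertices have activity $\lambda$.

A port has one neighbor in the skeleton, one in its tail and one in a link, so networks have maximum degree 3. Let $T_\mu$ be a network over the $D$-regular tree, and let $\mathcal C_\mu$ consist of all finite induced subgraphs of networks.

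Write $\lambda=\mu e^\theta$. In this section $o(1)$ and $\sim$ refer to $\mu\to\infty$ with $d$ fixed. They are uniform in $\theta\in[-\eta,2k\eta]$ and in the values $y_c$.

We begin with the links. We have $\xi\sim\sqrt\lambda$ and $\zeta^L\to\exp(-Ke^{-\theta/2})$. By (2), $\beta\sim(1-\zeta^L)/(1+\zeta^L)$, and
$$r\sim\lambda^{-1/2},\qquad t\to\exp(-Ke^{-\theta/2}).\tag{10}$$
The limit of $dt$ is therefore
$$(1+d^{-2})\exp\bigl(K(1-e^{-\theta/2})\bigr)\le(1+d^{-2})\,e^{K\theta/2}.$$
At $\theta=-\eta$ this is less than 1. At $\theta=2k\eta$ it is less than $1+\frac1{5d}$, by (9). Since $t$ increases with $\lambda$, for large $\mu$ we obtain
$$dt<1\ \text{ for all }\lambda\le\mu/\rho,\qquad dt\le1+\frac1{5d}\ \text{ for all }\lambda\le\rho^{2k}\mu.\tag{11}$$

Next we consider the tails. A piece may contain only an initial segment of a tail, say of $n\le2j$ vertices. This segment acts by changing the activity of its port to $a_n=\lambda/(1+x_n)$, where $x_0=0$ and $x_{n+1}=\lambda/(1+x_n)$. The next lemma says that shortening a tail either raises this activity or lowers it drastically. A small decrease is impossible.

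**Lemma 4.1** *We have $a_{2j}\sim\lambda^{5/6}e^{\theta/6}$. If $n\le2j$ is even then $a_n\ge a_{2j}$, and if $n<2j$ is odd then $a_n\le j$.*

**Proof:** Two steps of the recursion give
$$x_{n+2}=\frac{1+x_n}{1+(1+x_n)/\lambda}.$$
The right side increases with $x_n$, and $x_2>x_0$. So the even terms increase, which proves the claim for even $n$.

By induction $x_{2i}\le i$. Hence $x_{2i+2}\ge x_{2i}+1-j^2/\lambda$ for $i<j$, and so $j(1-j^2/\lambda)\le x_{2j}\le j$. This gives $a_{2j}\sim\lambda\mu^{-1/6}=\lambda^{5/6}e^{\theta/6}$.

For odd $n<2j$ we have $a_n\le\lambda/x_n=1+x_{n-1}\le j$. ∎

**Lemma 4.2** *Every intact piece satisfies $y_u+\sum_cg(y_c)=D\theta/12+o(1)$.*

**Proof:** Write the ratio of each skeleton vertex $v$ other than the top as $\lambda^{1/3}e^{\varphi_v}$. By (4), the port above the child $c$ has ratio $a_{2j}\,r\,e^{-2g(y_c)}$. By (10) and Lemma 4.1, this port has
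$$\varphi=\theta/6-2g(y_c)+o(1).$$
These values are bounded, because $|g|\le\operatorname{artanh}t$.

The skeleton has fixed size. By induction from its leaves, all the $\varphi_v$ are bounded, so $1+R_v\sim R_v$. Thus (1) gives $\varphi_v=-\varphi_{v'}-\varphi_{v''}+o(1)$ at an internal vertex $v$ with children $v',v''$.

The skeleton neighbor of the top is at odd distance from the other $d$ ports. It therefore has $\varphi=-d\theta/6+2\sum_cg(y_c)+o(1)$. The ratio of the top is then
$$(1+o(1))\,a_{2j}\,\lambda^{-1/3}\exp\Bigl(\frac{d\theta}6-2\sum_cg(y_c)\Bigr)=\lambda^{1/2}\exp\Bigl(\frac{D\theta}6-2\sum_cg(y_c)+o(1)\Bigr).$$
Multiplying by $r$ and taking logarithms proves the lemma. ∎

**Lemma 4.3** *For large $\mu$, the junctions are biased at every $\lambda\in[\rho\mu,\rho^{2k}\mu]$.*

**Proof:** We may assume that the piece $u$ has $d$ children. It then contains every port, and hence the whole skeleton, so only its tails can be incomplete. There are three cases.

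Suppose that the tail at the port above some child $c$ has odd length. By Lemma 4.1 and (4), this port has ratio $O(jr)=O(\mu^{-1/3})$. Thus $\kappa_c\le\frac12$, and the first alternative of (6) holds.

Suppose that the tail at the top has odd length. Then $e^{2y_u}\le jr\to0$, while $\sum_cg(y_c)$ is bounded. So the second alternative holds.

Finally, suppose that all tails have even length. By Lemma 4.1, every port has at least the activity it has in an intact piece. All ports are at even distance from the top, so by (1) the ratio of the top increases with each of these activities. Lemma 4.2 and $\theta\ge48d^{-3/2}$ now give
$$y_u+\sum_cg(y_c)\ge\frac{D\theta}{12}-o(1)\ge\frac4{\sqrt d}-o(1),$$
and again the second alternative holds. ∎

Part 2 of Theorem 2.2 follows from (11) and Lemmas 4.3, 3.1 and 3.2.

For part 1, take $\theta=0$. Since $de^{-K}>1$, there is a $y_0>0$, independent of $\mu$, with
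$$d\operatorname{artanh}(e^{-K}\tanh y_0)>y_0.\tag{12}$$
By (10) and Lemma 4.2, the hypotheses of Lemma 3.3 hold for large $\mu$, with $\varepsilon=o(1)$. This completes the proof of Theorem 2.2. ∎

## 5 Uniform weights: proof of Theorem 2.3

Here the junction is a single vertex, which serves as all $D$ ports. Its activity is $a\lambda$ for some $a\in\{1,\dots,m\}$, and $a$ may vary from one junction to another.

A vertex of activity $a\lambda$ is equivalent to a clique of $a$ vertices of activity $\lambda$, each joined to all neighbors of the original vertex. We let $\mathcal U$ consist of the finite induced subgraphs of the graphs obtained from networks by replacing each junction with an $m$-clique. We let $U$ be the graph obtained in this way from the $D$-regular tree. All degrees are at most $m+d$. In any graph of $\mathcal U$, merging what remains of each clique gives an induced subgraph of a network with the same partition function.

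We take $L$ large and even, and in this section asymptotic notation refers to $L\to\infty$. Put
$$F=P_{L-1}(1),\qquad d=4F^2-2,\qquad m=\lfloor r(1)^{-D}\rfloor,\qquad h(\lambda)=\tfrac12\log\bigl(m\lambda\,r(\lambda)^D\bigr).$$
By (4), a piece with $d$ children satisfies
$$y_u+\sum_cg(y_c)=\tfrac12\log(a\lambda r^D)\le h(\lambda),\tag{13}$$
with equality when $a=m$. Since $P_n(1)\ge2P_{n-2}(1)$, we have $L=O(\log d)$ and $m\ge2^{D/2}-1$. Also $-1/m\le h(1)\le0$.

At $\lambda=1$, equation (3) gives $\beta^2=1-F^{-2}$. Therefore
$$\frac1t=F^2(1+\beta)^2=4F^2-2-\frac1{4F^2}+O(F^{-4}),\qquad\text{so}\qquad dt=1+\frac{1+o(1)}{d^2}.\tag{14}$$
Take $y_0=d^{-2}$. Using $g(y)\ge t(y-y^3/3)$ for $y\ge0$, we get
$$d\,g(y_0)-y_0\ge(1+o(1))\,d^{-4}>|h(1)|.\tag{15}$$
By Lemma 3.3, the network over the regular tree with $a=m$ everywhere has more than one Gibbs measure. Choosing a uniformly random vertex in each occupied clique turns these into distinct Gibbs measures on $U$. This proves part 1.

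For $\lambda\in[1,2]$ we have $\xi\le2$ and $\zeta\le\frac12$. By (2), $r^2=\xi^{-2}(1-\zeta^L)/(1-\zeta^{L+2})$, and hence
$$\frac{\partial\log r}{\partial\lambda}=-\frac1{\xi(2\xi-1)}+o(1)\le-\frac17.$$
It follows that $2h'(\lambda)\le1-D/7\le-d/8$.

On the same interval $\beta\to1$ uniformly, by (2). The derivative of $\log t$ with respect to $\log(1-\beta^2)$ is $1/\beta$. So (3) gives $\partial\log t/\partial\log\lambda\le L/\beta\le2L$.

Put $\lambda'=1+48d^{-3/2}$ and $\lambda''=1+d^{-5/4}$, so that $\lambda'<\lambda''$ for large $L$. For $\lambda\in[\lambda',\lambda'']$, the two derivative bounds and (14) yield
$$h(\lambda)\le-\frac3{\sqrt d},\qquad dt\le\bigl(1+O(d^{-2})\bigr)\bigl(1+d^{-5/4}\bigr)^{2L}=1+o(1/d).$$
By (13) the junctions are biased, so Lemma 3.1 applies, and (8) holds with $A=m\lambda$.

It remains to pass from merged graphs to the graphs of $\mathcal U$. Let two conditionings differ only at distance at least $\ell+4$ from $v$. As in Lemma 3.2, we may assume that they do not force the state of $v$. After the corresponding deletions and merging, the balls of radius $\ell+1$ around $v$ coincide, including their activities. So (8) bounds the difference between the marginals of the merged vertex. The marginal of $v$ is that of the merged vertex divided by the number of vertices merged into it, and this number is the same in both graphs. This proves part 2. ∎

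## 6 Algorithmic implications

In this section we prove Theorem 2.4, starting with the algorithms. At every activity in its parts 2 and 3, we have shown that Lemma 3.1 applies.

**The approximation scheme.** This is Weitz's algorithm. Order the vertices of $G$ as $v_1,\dots,v_n$, and let $R_i$ be the ratio of $v_i$ in $G-\{v_1,\dots,v_{i-1}\}$. Then $Z_G^\lambda=\prod_i(1+R_i)$. Estimate $R_i$ by truncating the tree of Proposition 2.6 at depth $\ell=O(\log(n/\varepsilon))$ and assigning ratio 0 there. By (8), the error in $\log(1+R_i)$ is at most $\varepsilon/n$. The truncated trees have size polynomial in $n/\varepsilon$, so this is an FPTAS.

For $G\in\mathcal U$ we first merge the cliques, which can be identified from $G$ alone. Indeed, if two vertices have the same closed neighborhood and do not come from the same junction, then their component is a complete graph. We handle complete components directly. In every other component we merge vertices with equal closed neighborhoods.

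**The Glauber dynamics.** Let $\Psi_G(v,w)$ be the probability that $w$ is occupied given that $v$ is occupied, minus the same probability given that $v$ is unoccupied. We use two results of Chen, Liu and Vigoda.

- For $w\ne v$, the influence $\Psi_G(v,w)$ is the sum of the influences of the root of $T_{\rm saw}(G,v)$ on the copies of $w$ [3].
- At a fixed activity, if $\sum_w|\Psi_G(v,w)|$ is bounded uniformly over a hereditary class of bounded degree, then the Glauber dynamics on that class has mixing time $O(n\log n)$ [4].

In a tree, the absolute influence of the root on a vertex $w$ is the product of $q_x$ along the path to $w$, with the root excluded. Hence for $G\in\mathcal C_\mu$,
$$\sum_{w\ne v}|\Psi_G(v,w)|\le\sum_{\ell\ge1}C\gamma^\ell=O(1),$$
which proves part 3.

**Hardness.** For a $D$-regular graph $B$ on $N$ vertices and $0<\beta<1$, the antiferromagnetic Ising model has partition function
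$$Y_B(\beta,h)=\sum_{s\in\{0,1\}^{V(B)}}e^{2h\sum_vs_v}\prod_{uv\in E(B)}\beta^{\mathbf 1[s_u=s_v]}.$$
We use the following theorem of Sly and Sun [10, Theorem 2 and the discussion after it].

> If $(\beta,h)$ is in the interior of the non-uniqueness region for the $D$-regular tree, there is a $c_0>0$ such that, unless NP = RP, no randomized polynomial-time algorithm approximates $Y_B(\beta,h)$ within a factor $e^{c_0N}$.

The tree recursion for this model, in terms of half the logarithm of the ratio, is $y_u=h-\sum_cg(y_c)$. By the argument of Lemma 3.3, the hypothesis of the theorem holds whenever $d\,g(y_0)>y_0+|h|$ for some $y_0>0$, since this is an open condition.

A link whose two ports have states $s,s'\in\{0,1\}$ has total weight
$$P_{L-s-s'}=\frac{P_{L-1}}r\;r^{s+s'}\,\beta^{\mathbf 1[s=s']}.\tag{16}$$
For the graph $G\in\mathcal U$ built from $B$, this gives
$$Z_G^1=(P_{L-1}/r)^{DN/2}\,Y_B(\beta,h(1)).$$
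The graph $G$ has $O(N)$ vertices, so hardness for $\mathcal U$ follows from (15).

Now let $G\in\mathcal C_\mu$ be a network over $B$, with $\lambda=\mu$. Sum over the tails and links, and absorb the factors $r^s$ from (16) into the ports. By Lemma 4.1 and (10), each port then has activity $a_{2j}r\sim\mu^{1/3}$. The other skeleton vertices have degree 3 and activity $\mu$. An independent set of the skeleton that covers $b$ of its edges therefore has weight $(1+o(1))\mu^{b/3}$ as $\mu\to\infty$.

Exactly two independent sets cover all the edges, namely the two sides of the bipartition. One contains all the ports and the other contains none. For $s\in\{0,1\}^D$, let $\Phi(s)$ be the total weight of skeleton configurations with port states $s$, divided by $\mu^{b_0/3}$, where $b_0$ is the number of skeleton edges. Then $\Phi(s)\to1$ if $s$ is constant, and $\Phi(s)\to0$ otherwise. For a constant $Q$ independent of $B$,
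$$Z_G^\mu=Q^N\sum_{\text{port states}}\ \prod_{\text{junctions}}\Phi\ \prod_{\text{links}}\beta^{\mathbf 1[\text{its ports agree}]}.$$

By (10), $\beta\to\beta_*=(1-e^{-K})/(1+e^{-K})>0$. Changing the port states of one junction changes the weight of everything else by a factor between $\beta^D$ and $\beta^{-D}$. Hence replacing $\Phi$ by its limit at one junction changes the sum by a factor $1+o(1)$, uniformly in $B$ and in any replacements already made. The same is true of replacing $\beta$ by $\beta_*$ at one link. Making all these replacements gives
$$\bigl|\log Z_G^\mu-N\log Q-\log Y_B(\beta_*,0)\bigr|\le o(1)\cdot N.$$

By (12), the theorem of Sly and Sun applies to $(\beta_*,0)$, with a constant $c_0$ that depends only on $d$. Enlarge $\mu_0$ so that the error above is at most $c_0N/3$ for all $\mu\ge\mu_0$. An approximation of $Z_G^\mu$ within $e^{c_0N/3}$, together with a fixed rational approximation of $\log Q$ to within $c_0/3$, would then approximate $Y_B(\beta_*,0)$ within $e^{c_0N}$. For fixed $\mu$ the graph $G$ has $O(N)$ vertices. This proves part 1 and completes the proof of Theorem 2.4. ∎

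## 7 Future Research

In our examples, strong spatial mixing returns at an activity only slightly larger than one at which it fails. Can the two activities differ by an arbitrarily large factor? The alternative would be an approximate form of monotonicity: an absolute constant $C$ such that strong spatial mixing at $\lambda$ implies it at all activities below $\lambda/C$.

We also do not know how close to the tree threshold the phenomenon can occur. For maximum degree 3, Weitz's theorem shows that strong spatial mixing cannot fail below $\lambda_c=4$, while Theorem 2.2 needs a large activity that we have not computed. Finally, our graphs are built for the purpose, and they leave open whether strong spatial mixing is monotone on $\mathbb Z^2$ or on its tree of self-avoiding walks.
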